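# A short proof of the existence of Pareto-improving toll and subsidy schemes on single-origin networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits a theorem of Xiao and Zhang (2014) for networks with one origin or one destination, fixed demands, identical travelers and strictly increasing link times. The theorem says that some link-based Toll and Subsidy Scheme (TSS) induces the system optimum, breaks even, and lowers all travel disutilities by a common percentage. As in the original, generalized link costs may be negative. We first prove the theorem by writing the scheme in closed form and summing it along a path, with no linear programming and no marginal-cost tolls. We then turn to multi-origin networks, where the same authors identify the maximum-revenue problem with a transportation problem. A four-link example shows that this identification fails in general. We prove that it holds for schemes generated by a single vector of node potentials, again allowing negative link costs.

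**Keywords:** *toll and subsidy; Pareto-improving; revenue-neutral; system-optimal; node potential.*

## 1. Introduction

Marginal-cost pricing is the classical way of steering selfish travelers to a system-optimal flow (Pigou, 1920; Beckmann et al., 1956). Its drawback is that travelers may pay more in tolls than they save in time. Dial (1999) reduced this burden by computing the optimal tolls of least revenue on a single-origin network. Guo and Yang (2010) removed it by refunding revenue according to origin-destination (OD) pair and user class, which requires information about individual trips.

Allowing subsidies on links offers an anonymous alternative. Hearn and Ramana (1998) described the optimal tolls by linear constraints on node potentials, and considered both schemes that reimburse travel time and schemes with zero net revenue. Xiao and Zhang (2014) proved that on a network with one origin or one destination, optimality and zero revenue can be combined with an equal percentage gain for all travelers. This is their Theorem 1, and we know of no proof other than theirs. It formulates a maximum-revenue linear program with slack variables and zero-flow indicators, and solves the dual to show that the Pareto constraints can all be made tight. It then rescales the link costs to return the revenue.

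Setting generalized link costs equal to differences of node potentials is itself a known device. It underlies the cost-balancing tolls of Fotakis and Spirakis (2008), which Graf et al. (2026) recall and extend to dynamic flows. Boeuf and Blandin (2013) use potentials to build commodity-dependent prices. The closest precedent is Eq. (34) of Xiao and Zhang, a linear system in tolls and potentials that they reach after their duality argument.

Is that argument needed? And how much of the result extends to several origins? Our observation is that the linear system can be solved by inspection, with the rescaling built in, and that the solution can be verified directly. Section 2 fixes the model. Section 3 gives the complete proof and an example. Section 4, on which that proof does not depend, shows that Theorem 2 of Xiao and Zhang is incorrect as stated and proves a restricted version.

## 2. Definitions

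Let $G=(N,A)$ be a finite directed network with a nonempty set $W$ of OD pairs. Pair $w$ has a demand $d_w>0$ from an origin $r_w$ to a destination $s_w\ne r_w$, and at least one path joins them. A link flow $x$ is *feasible* if it arises from splitting each demand among the paths of its pair. The travel time $t_{ij}(x_{ij})$ of each link is nonnegative, continuous and strictly increasing. The convexity assumed by Xiao and Zhang will not be needed.

A TSS is a vector $\rho\in\mathbb R^A$, whose negative entries are subsidies. The generalized cost of link $(i,j)$ is $t_{ij}(x_{ij})+\rho_{ij}$, and the revenue is $\rho^Tx$. A feasible flow is an *equilibrium* if it can be routed so that every traveler uses a path of least generalized cost. That least cost is the OD travel disutility $\mu_w$. Total cost can be summed over links or over paths, so an equilibrium $x$ satisfies

$$
(t(x)+\rho)^Tx\;=\;d^T\mu\;\le\;(t(x)+\rho)^Tx'\qquad\text{for every feasible }x'. \tag{1}
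$$

A bar marks the no-toll equilibrium (NTE), which exists under these assumptions (Beckmann et al., 1956). A tilde marks a system-optimal (SO) flow, that is, a minimizer of $t(x)^Tx$ over the compact feasible set. Write $\tilde t=t(\tilde x)$. The two total travel times are

$$
\tilde C=\tilde t^{\,T}\tilde x,\qquad \bar C=t(\bar x)^T\bar x=d^T\bar\mu,\qquad\text{with }0<\tilde C\le\bar C. \tag{2}
$$

A TSS is *Pareto-improving* (PI) if $\mu\le\bar\mu$, and *revenue-neutral* if its equilibrium revenue is zero.

## 3. The case of a single-origin or single-destination network

### 3.1 The TSS in closed form

Given any numbers $\pi_i$, $i\in N$, define the *potential TSS*

$$
\rho_{ij}=\pi_j-\pi_i-\tilde t_{ij},\qquad (i,j)\in A. \tag{3}
$$

**Lemma 1.** *On any network, $\tilde x$ is the unique equilibrium link flow under (3). The disutilities are $\mu_w=\pi_{s_w}-\pi_{r_w}$, and the revenue is $d^T\mu-\tilde C$.*

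**Proof.** At the flow $\tilde x$, link $(i,j)$ costs $\pi_j-\pi_i$, so every path of pair $w$ costs $\pi_{s_w}-\pi_{r_w}$. Hence $\tilde x$ is an equilibrium with the stated disutilities, and the equality in (1) gives the revenue.

If $x$ is any equilibrium, apply (1) to $x$ against $\tilde x$ and to $\tilde x$ against $x$. Adding the two inequalities gives

$$
\sum_{(i,j)\in A}\big(t_{ij}(x_{ij})-t_{ij}(\tilde x_{ij})\big)(x_{ij}-\tilde x_{ij})\le0 .
$$

Since each $t_{ij}$ is strictly increasing, $x=\tilde x$. (This is the standard monotonicity argument; see Smith, 1979.) □

Now put $\alpha=\tilde C/\bar C\in(0,1]$. With a single origin, distinct OD pairs have distinct destinations, so we may set

$$
\pi_{s_w}=\alpha\bar\mu_w\quad(w\in W),\qquad \pi_i=0\ \text{ at all other nodes}. \tag{4}
$$

With a single destination, set $\pi_{r_w}=-\alpha\bar\mu_w$ instead, again with zero at all other nodes. In both cases Lemma 1 gives $\mu=\alpha\bar\mu$, and by (2) the revenue is $\alpha\bar C-\tilde C=0$. We have proved the theorem of Xiao and Zhang.

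**Theorem 1.** *In the model of Section 2, suppose that all trips share an origin or all trips share a destination. Then there is a TSS under which:*

*i) every traveler's disutility falls from its NTE value by the same fraction, $1-\tilde C/\bar C$;*

*ii) the equilibrium link flow is unique and system-optimal;*

*iii) the tolls collected equal the subsidies paid.*

In words, the scheme reimburses each traveler's time and charges the fraction $\alpha$ of the old cost of the trip. Because all trips share an endpoint, this charge can be attached to the other endpoint and collected on links. The gain in i) is strictly positive unless the NTE is already optimal. By (1), no other common gain is compatible with ii) and iii).

The supplementary properties noted by Xiao and Zhang can also be read off from (3).

* **No negative cycles.** At equilibrium every directed cycle has generalized cost zero.
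* **The SO-NTE scheme.** Replacing $\alpha$ by $1$ in (4) gives an optimal flow with unchanged disutilities and revenue $\bar C-\tilde C$. This solves their Eq. (34).
* **Free links.** Only the potentials at origins and destinations matter. Suppose that a single origin reaches every node, and take a spanning tree directed away from it. Moving outward, reset $\pi_j=\pi_i+\tilde t_{ij}$ at each non-destination node $j$ with parent $i$. This leaves at least $|N|-1-|W|$ links free of both toll and subsidy.

### 3.2 A numerical example

Consider three nodes, with unit demands from node 1 to nodes 2 and 3, and link times

$$
t_{12}(x)=6+x,\qquad t_{13}(x)=6x,\qquad t_{23}(x)=x .
$$

If $y$ travelers take the path 1-2-3, the total travel time is $13-4y+8y^2$. The NTE has $y=0$, with $\bar\mu_{12}=7$, $\bar\mu_{13}=6$ and $\bar C=13$. The optimum has $y=1/4$ and $\tilde C=25/2$, so $\alpha=25/26$. Table 1 gives the scheme (3)-(4), whose revenue is $(-135+198-63)/208=0$.

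**Table 1. The TSS on the three-node network**

| Link | SO flow | SO time | Toll | Generalized cost |
|---|---|---|---|---|
| (1,2) | 5/4 | 29/4 | −27/52 | $7\alpha$ |
| (1,3) | 3/4 | 9/2 | 66/52 | $6\alpha$ |
| (2,3) | 1/4 | 1/4 | −63/52 | $-\alpha$ |

One generalized cost is negative. Xiao and Zhang explicitly permit this in their single-origin analysis, and here it is unavoidable. Both paths to node 3 are used at the optimum, so a nonnegative cost on $(2,3)$ would force $\mu_{12}\le\mu_{13}$. A PI scheme would then have $d^T\mu\le12<\tilde C$, and by (1) it would run a deficit.

## 4. The case of multi-origin networks

### 4.1 The maximum-revenue problem

For several origins, Xiao and Zhang maximize revenue over the PI schemes that make $\tilde x$ an equilibrium and have nonnegative generalized link costs. They call this the MRPI problem. Let $\Lambda$ be the node-OD incidence matrix, whose column $w$ has $+1$ at $s_w$, $-1$ at $r_w$ and zeros elsewhere, and let

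$$
P_{\min}=\min\{\bar\mu^Ty:\ \Lambda y=\Lambda d,\ y\ge0\}. \tag{5}
$$

When no node is both an origin and a destination, (5) is a balanced transportation problem. Their Theorem 2 asserts that MRPI is equivalent to (5), with maximum revenue $P_{\min}-\tilde C$. They conclude that the sign of this number decides whether an SO, PI and revenue-neutral TSS exists.

For a counterexample, take origins 1 and 2, destinations 3 and 4, and a unit demand for each of the four pairs. Let the only links be the four direct ones, with

$$
t_{13}(x)=t_{24}(x)=x,\qquad t_{14}(x)=t_{23}(x)=2x .
$$

There is just one feasible flow, so $\tilde C=\bar C=6$. The zero scheme is SO, PI and revenue-neutral, and by (1) no PI scheme has positive revenue. The maximum revenue is therefore $0$. However, $y_{13}=y_{24}=2$, $y_{14}=y_{23}=0$ is optimal in (5), so $P_{\min}-\tilde C=4-6=-2$.

The test can also err in the other direction. In Section 3.2 the only feasible point of (5) is $y=d$, so $P_{\min}=13>\tilde C$. Yet every SO and PI scheme with nonnegative link costs runs a deficit. Adding a disjoint link with its own demand gives the same failure with two origins.

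The gap lies between their Eqs. (45) and (47). There the conservation constraints of the individual origins are added together and the constraints on link flows are dropped, which changes the problem.

### 4.2 Potential schemes

Problem (5) does have an exact meaning. By Lemma 1, the potential TSS (3) has $\mu=\Lambda^T\pi$. The largest revenue of a PI potential TSS is therefore

$$
\max\{d^T\Lambda^T\pi:\ \Lambda^T\pi\le\bar\mu\}-\tilde C. \tag{6}
$$

The linear program in (6) is feasible at $\pi=0$ and bounded above by $\bar C$, and its dual is (5). By linear programming duality, its maximum is attained and equals $P_{\min}$.

If $P_{\min}<\tilde C$, every PI potential TSS thus runs a deficit. If $P_{\min}\ge\tilde C$, multiply an optimal $\pi$ by $\tilde C/P_{\min}\in(0,1]$. Since $\bar\mu\ge0$, the constraints still hold, and the revenue becomes zero. This establishes the corrected statement.

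**Theorem 2.** *On any network in the model of Section 2, consider the potential schemes (3), with no sign restriction on generalized link costs. All of them induce the system optimum, and the largest revenue of a Pareto-improving one is $P_{\min}-\tilde C$. In particular, one of them is Pareto-improving and revenue-neutral if and only if $P_{\min}\ge\tilde C$.*

## 5. Conclusions

The single-origin and single-destination theorem of Xiao and Zhang follows at full strength from one formula. The potential TSS gives all paths of an OD pair the same cost, and a common endpoint allows these costs to be chosen independently. Choosing them proportional to the no-toll costs, with factor $\tilde C/\bar C$, balances the budget.

With several origins and destinations, the transportation problem gives the best revenue among Pareto-improving potential schemes. It therefore provides a sufficient condition for an SO, PI and revenue-neutral TSS when negative link costs are allowed. That condition is not necessary, and it ceases to be sufficient when link costs must be nonnegative.
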